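\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\setlist[enumerate]{label=(\textit{\roman*})}
\allowdisplaybreaks

\title{Detection limits of separable tests of independence,\\ with applications to circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

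\begin{document}
\maketitle

\begin{abstract}
Many statistics for testing independence are sums of products of a score computed from the first sample and a score computed from the second. Trigonometric-moment statistics, distance covariance, and the rank correlations of Hoeffding, Bergsma--Dassios and Chatterjee are all \emph{separable} in this sense. We study the whole class, allowing scores of any fixed order that depend on the entire marginal samples and are chosen with knowledge of the alternative. For permutation tests whose null distributions have asymptotically no ties, we prove two results. (\textit{i}) Against local alternatives with bounded perturbations, tests built from $R=o(n)$ products of score arrays are all powerless if $n$ times the sum of the $R$ largest squared canonical correlations tends to zero. One of them has non-trivial power if this quantity stays away from zero. (\textit{ii}) Against arbitrary alternatives, even singular ones, all tests with fixed $R$ and subexponential null moments are powerless if the maximal correlation is $o(n^{-1/2})$. For Wehrly--Johnson distributions on the torus with uniform marginals and smoothness $s$, the tests in (\textit{ii}) cannot beat the separation rate $n^{-s/(2s+1)}$. A trigonometric test with non-product weights attains $n^{-2s/(4s+1)}$.
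\end{abstract}

\section{Introduction}

This paper asks which departures from independence can be detected by the usual nonparametric tests when they are tuned in the best possible way. We observe independent pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ with distribution $\PP$, and test the hypothesis $\mathcal{H}_0$ that $\PP$ equals the product $\PP_0$ of its marginals. The motivating case is that of two angles in $\T:=[-\pi,\pi)$, but the main results hold on arbitrary sample spaces.

For circular data, Garc\'ia-Portugu\'es et al.\ (2021) proposed a hierarchy of tests based on the differences $D^{(n)}(r_1,r_2)$ between the joint empirical characteristic function and the product of the marginal ones. It starts with a cosine test that is locally optimal against bivariate cosine von Mises alternatives. It ends with the omnibus statistic
\begin{align}\label{eq:Tw}
T_{n,w}:=n\sum_{(r_1,r_2)\in\mathbb{Z}^2}\big|D^{(n)}(r_1,r_2)\big|^2w(r_1,r_2).
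\end{align}
To obtain a closed form they took $w$ to be a product of marginal weights, and their simulations showed that the choice of these weights matters. One would like to know how far a better choice could go, and what the product form costs.

The product form is widespread. It underlies the generalized correlation coefficients of Daniels (1944) and Mantel (1967), distance covariance (Sz\'ekely et al., 2007), the Hilbert--Schmidt independence criterion, or HSIC (Gretton et al., 2005), and the coefficient of Chatterjee (2021); see also Zou et al.\ (2026). With scores of higher order it gives the statistics of Hoeffding (1948) and Bergsma and Dassios (2014).

The power of these tests has mostly been studied one family at a time. Kernel and Fourier statistics attain minimax rates over bivariate smoothness classes (Berrett et al., 2021; Albert et al., 2022), and Xu et al.\ (2026) learn kernels so as to maximize power. On the negative side, Shi et al.\ (2022) and Auddy et al.\ (2024) identified alternatives missed by Chatterjee's test. Closest to our results, Arias-Castro et al.\ (2020) showed that the covariance and Spearman tests are powerless against sparse Gaussian mixtures that other tests detect. Janssen (2000) proved that any given test has little local power in most directions. His directions depend on the test, so the result leaves open that suitable scores can always be found for a given alternative.

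We show that there are detectable alternatives for which no suitable scores exist. Theorem~\ref{th:local} treats bounded local alternatives and statistics made of $R=o(n)$ products of any fixed order. It shows that non-trivial power is decided by the first $R$ canonical correlations. The only regularity required is that the permutation distribution has asymptotically no ties. Theorem~\ref{th:mean} is a finite-sample inequality for every joint distribution and all square-integrable scores. Theorem~\ref{th:global} deduces from it that, under an additional moment condition and for fixed $R$, all the tests are powerless whenever the maximal correlation is $o(n^{-1/2})$. Section~\ref{sec:torus} shows that this costs a power of $n$ in a standard toroidal model.

Several ideas in the proofs are borrowed. Theorem~\ref{th:local} rests on a permutation analogue of the fact that small contractions give asymptotic independence in Wiener chaos (Nourdin and Rosi\'nski, 2014; Nourdin et al., 2016), combined with the differential-equation method of Tikhomirov (1980). Theorem~\ref{th:mean} uses the tensorization of maximal correlation (Witsenhausen, 1975) along the Hoeffding decomposition, as in Mossel (2010). What we add is that, in both decompositions, invariance under relabelling of the observations forces the components of a separable statistic to have low rank. All proofs are in Appendix~\ref{sec:proofs}.

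\section{Separable statistics}

\subsection{Definition and examples}

Write $[n]:=\{1,\ldots,n\}$, $\bX:=(X_1,\ldots,X_n)$, and $\bX_\pi:=(X_{\pi(1)},\ldots,X_{\pi(n)})$ for a permutation $\pi$, and likewise for $\bY$. A \emph{score array of order} $k\ge0$ is a family $(A_{\bi})_{\bi\in[n]^k}$ of real measurable functions of one marginal sample such that
\[
A_{i_1,\ldots,i_k}(\bX_\pi)=A_{\pi(i_1),\ldots,\pi(i_k)}(\bX)\quad\text{for all }\pi.
\]
This says only that the scores do not depend on how the observations are numbered. A statistic is \emph{separable of type} $(k,R)$ if
\begin{align}\label{eq:sep}
T(\bX,\bY)=\sum_{q=1}^R\sum_{\bi\in[n]^k}A^q_{\bi}(\bX)B^q_{\bi}(\bY)
\end{align}
for score arrays $A^q$ and $B^q$. The scores may involve ranks, neighbour graphs, estimated locations or data-driven bandwidths. They may also depend on $n$ and on the alternative. Up to additive constants, the following statistics are separable.

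\begin{enumerate}
\item The cosine statistic $\operatorname{Re}D^{(n)}(r_1,r_2)$, with or without centring at the sample circular means, has type $(1,2)$.
\item The statistic \eqref{eq:Tw} has type $(2,R)$ if $w$ is a sum of $R$ products of even summable sequences. Indeed, if $w(r_1,r_2)=v_1(r_1)v_2(r_2)$, then $T_{n,w}=n^{-1}\tr(HK_1H\,HK_2H)$. Here $H:=I-n^{-1}\mathbf{1}\mathbf{1}'$, the matrix $K_1$ has entries $\sum_{r\ne0}v_1(r)\cos(r(X_i-X_j))$, and $K_2$ is defined likewise.
\item Distance covariance, HSIC and their rank versions have type $(2,1)$. So do Kendall's and Chatterjee's coefficients for continuous data, and Pearson's chi-square statistic with any number of rows and columns.
\item The Bergsma--Dassios and Hoeffding statistics have types $(4,1)$ and $(5,1)$.
\end{enumerate}

\subsection{Null behaviour}

Let $\pi$ be a uniform permutation independent of the data and put $T_n^\pi:=T_n(\bX,\bY_\pi)$. Let $\mu_n$ and $\sigma_n$ be the mean and standard deviation of $T_n^\pi$ given the data. For a fixed $\alpha\in(0,1)$, the permutation test rejects $\mathcal{H}_0$ when
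\[
p_n:=\PP_\pi(T_n^\pi\ge T_n)\le\alpha .
\]
Its level is at most $\alpha$ for all marginals.

Below, $\PP$ and $\PP_0$ may depend on $n$. The corresponding expectations are $\E_\PP$ and $\E_0$. We use two conditions, both of which concern the null distribution only.

\begin{itemize}
\item[(C1)] $\lim_{\varepsilon\downarrow0}\limsup_{n}\PP_0(|T_n-T_n^\pi|\le\varepsilon\sigma_n)=0$.
\item[(C2)] The scores are bounded for each $n$, $1/\sigma_n=O_{\PP_0}(1)$, and there is a $C$ such that $\limsup_n(\E_0|T_n|^m)^{1/m}\le Cm$ for all $m\ge1$.
\end{itemize}

Condition (C1) excludes ties in the limit. It holds whenever the standardized permutation distribution converges in probability to a continuous law. We call a sequence of permutation tests \emph{regular of type} $(k,R)$ if its $p$-values agree with those of statistics of that type satisfying (C1) and (C2). The agreement may fail on an event determined by $\bX$ and on one determined by $\bY$, provided that their probabilities tend to zero.

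With continuous marginals, the tests of Kendall, Hoeffding and Bergsma--Dassios are regular, by the limit theorems and moment bounds for $U$-statistics with a fixed bounded kernel (de la Pe\~na and Gin\'e, 1999). The next result covers scores that vary with $n$. Its proof is a moment computation of the kind that goes back to Daniels (1944). For a symmetric $n\times n$ matrix $A$, put
\[
\theta(A):=\max\Big\{\max_{i,j}|A_{ij}|,\ \max_i\frac1n\sum_jA_{ij}^2,\ \frac1n\sum_jA_{jj}^2\Big\}.
\]

\begin{proposition}\label{pr:reg}
The permutation tests based on the following statistics are regular of type $(2,1)$.
\begin{enumerate}
\item The statistic $n^{-1}\sum_{i,j}A_{ij}B_{ij}$, where $A$ and $B$ are symmetric score arrays with zero row sums, zero trace and Frobenius norm $n$. It is assumed that $\theta(A)\le a_n$ and $\theta(B)\le b_n$ with probability tending to one, for constants with $a_nb_n=o(n)$.
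\item The statistic $T_{n,w}$ with $w(r_1,r_2)=v_1(r_1)v_2(r_2)$. It is assumed that the marginal densities on $\T$ are uniformly bounded away from zero and infinity, and that each $v_j$ is even and non-negative with $\big(\sum_{r\neq0}v_j(r)\big)^2\big/\sum_{r\neq0}v_j(r)^2=o(n)$.
\end{enumerate}
\end{proposition}

\section{Power of separable tests}

Let $\mathcal{C}g:=\E_\PP[g(Y)\mid X]$, acting on centred square-integrable functions $g$. Its operator norm is the maximal correlation
\[
\rho:=\sup_{f,g}\operatorname{Corr}_\PP\big(f(X),g(Y)\big).
\]
When $\mathcal{C}$ is compact, its singular values $\rho=\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations.

\subsection{Local alternatives}

Consider sequences of alternatives with
\begin{align}\label{eq:local}
\frac{d\PP}{d\PP_0}=1+\frac{h_n}{\sqrt n},\qquad |h_n|\le M,
\end{align}
where $M$ is fixed. Put
\[
\tau_n^2:=\int h_n^2\,d\PP_0=n\sum_{j\ge1}\rho_j^2,\qquad \eta_n(R):=n\sum_{j\le R}\rho_j^2 .
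\]
Let $z_\alpha:=\Phi^{-1}(1-\alpha)$. The Neyman--Pearson test of $\PP_0$ against $\PP$ has power $\Phi(\tau_n-z_\alpha)+o(1)$, so it benefits from all the canonical correlations. For separable tests the relevant quantity is $\eta_n(R)$.

\begin{theorem}\label{th:local}
Assume \eqref{eq:local}. Let $k\ge1$ be fixed and let $R_n=o(n)$.
\begin{enumerate}
\item Suppose that $\eta_n(R_n)\to0$, and let $T_n$ be any separable statistics of type $(k,R_n)$. Put $\tilde T_n:=(T_n-\mu_n)/\sigma_n$, with $0/0:=0$. Then
\[
\E_\PP\psi(\tilde T_n)-\E_0\psi(\tilde T_n)\to0
\]
for every bounded Lipschitz $\psi$. If {\rm(C1)} holds, the power of the permutation test tends to $\alpha$.
\item Suppose that $\liminf_n\eta_n(R_n)>0$. Then there are statistics of type $(1,R_n)$ that satisfy {\rm(C1)} and whose permutation test has power $\Phi\big(\eta_n(R_n)^{1/2}-z_\alpha\big)+o(1)$.
\end{enumerate}
\end{theorem}

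Part (\textit{i}) requires no integrability or stability of the scores. A statistic of type $(1,R)$ is also of type $(k,R)$, as one sees by adding dummy indices. Hence the boundary between trivial and non-trivial power is the same for every order $k$. In particular, take $R$ fixed and a bounded local alternative. If a separable test satisfying (C1) has power bounded away from $\alpha$ from above, then so does a test based on the ordinary correlation between transformations $f(X_i)$ and $g(Y_i)$.

\subsection{Arbitrary alternatives}

We now drop \eqref{eq:local}. The alternative need not be contiguous to the null, or even have a density with respect to it.

\begin{theorem}\label{th:mean}
For every $n$, every $\PP$ and every separable statistic $T$ of type $(k,R)$ with square-integrable scores,
\[
(\E_\PP T-\E_0T)^2\le R\,k!\,e^k\big(e^{en\rho^2}-1\big)\Var_0T .
\]
\end{theorem}

Polynomials in separable statistics are separable, and so are their averages over permutations. The inequality therefore controls all joint moments of a statistic and its permuted copies, which leads to the following result.

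\begin{theorem}\label{th:global}
Consider any sequence of alternatives with $n\rho^2\to0$. For every regular sequence of permutation tests of fixed type $(k,R)$, the $p$-value converges in distribution under these alternatives to the uniform law on $(0,1)$. In particular, the power tends to $\alpha$. The same holds for a growing type, provided that $k\log k+\log R=o\big(\log\{1/(n\rho^2)\}\big)$.
\end{theorem}

By Theorem~\ref{th:local}(\textit{ii}) with $R_n=1$, the condition $n\rho^2\to0$ cannot be relaxed to $n\rho^2\le c$ for any $c>0$.

Two limitations should be noted. We make no claim about the power of permutation tests that violate (C1), or that violate (C2) outside the setting \eqref{eq:local}. Also, procedures that tune their scores on the observed \emph{pairs}, or that maximize over a growing family of statistics, are in general not of a fixed type \eqref{eq:sep}.

\section{Toroidal alternatives}\label{sec:torus}

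Let $X$ be uniform on $\T$ and $Y=X+Z$ modulo $2\pi$, where $Z$ is independent of $X$ and has law $Q$. This is the model of Wehrly and Johnson (1980) with uniform marginals and binding distribution $Q$. The operator $\mathcal{C}$ is a convolution. Its singular values are the moduli of the trigonometric moments $\hat Q(r):=\E e^{\ii rZ}$, $r\neq0$, and $\rho=\sup_{r\ne0}|\hat Q(r)|$.

As a first example, take $h_n(x,y)=N^{-1/2}\sum_{r=1}^N\epsilon_r\cos(r(y-x))$ with $N=o(n)$. The $\epsilon_r$ are the Rudin--Shapiro signs, for which
\begin{align}\label{eq:RS}
\sup_t\Big|\sum_{r=1}^N\epsilon_re^{\ii rt}\Big|\le5\sqrt N
\end{align}
(Rudin, 1959). Then \eqref{eq:local} holds, $\tau_n^2=1/2$, and $\eta_n(R)=\min(R,2N)/(4N)$. By Theorem~\ref{th:local}, a test based on \eqref{eq:Tw} that satisfies (C1) is powerless if $w$ is a sum of $o(N)$ products of even sequences.

This suggests putting the weight on the line $r_1=-r_2$. With $Z_j:=Y_j-X_j$, consider
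\[
S_{n,N}:=\frac1n\sum_{j\neq l}\sum_{r=1}^N\cos\big(r(Z_j-Z_l)\big).
\]
This rotation-invariant statistic has type $(2,2N)$. It is Neyman's smooth statistic applied to the angular differences. Permutation calibration makes it valid for arbitrary marginals, although we study its power only for uniform ones.

\begin{proposition}\label{pr:S}
In the above model, suppose that $N\le n^2$ and $nN^{-1/2}\sum_{r=1}^N|\hat Q(r)|^2\to\infty$. Then the power of the permutation test based on $S_{n,N}$ tends to one.
\end{proposition}

Write $\|Q\|^2:=\sum_{r\ne0}|\hat Q(r)|^2$ for the chi-square divergence of $\PP$ from $\PP_0$. For $s>0$, let $\mathcal{Q}_s$ be the set of laws with $\sum_{r\neq0}|r|^{2s}|\hat Q(r)|^2\le1$.

\begin{corollary}\label{co:gap}
The following statements hold in the above model.
\begin{enumerate}
\item With $N=\lceil n^{2/(4s+1)}\rceil$, the test based on $S_{n,N}$ is consistent against every sequence $Q_n\in\mathcal{Q}_s$ such that $n^{2s/(4s+1)}\|Q_n\|\to\infty$. In contrast, for every $\delta_n=o(n^{-s/(2s+1)})$ there is one sequence $Q_n\in\mathcal{Q}_s$, with $\|Q_n\|\ge\delta_n$ for large $n$, against which all regular tests of fixed type have power tending to $\alpha$.
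\item Let $Q_n$ be the mixture of a point mass, with weight $\omega_n$, and the uniform law. The test based on $S_{n,n^2}$ is consistent if $n\omega_n\to\infty$. All regular tests of fixed type have power tending to $\alpha$ if $n\omega_n^2\to0$.
\end{enumerate}
\end{corollary}

The rate $n^{-2s/(4s+1)}$ is the classical one for testing uniformity (Ingster, 1987). The point of (\textit{i}) is that no regular test of fixed type attains it, even when tuned to the true alternative. Part (\textit{ii}) idealizes the comet data of Garc\'ia-Portugu\'es et al.\ (2021), in which fragments of a comet produce pairs on the diagonal. Any diverging number of such pairs is detectable. When they are spread along the diagonal, regular tests of fixed type need at least of order $\sqrt n$ of them.

\appendix
\section{Proofs}\label{sec:proofs}

The symbol $\|\cdot\|$ denotes the Euclidean norm of an array, or an $L^2$ norm. We write $(n)_v:=n(n-1)\cdots(n-v+1)$. Constants $C$ may change from line to line.

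\subsection{Proof of Theorem \ref{th:local}}

In the two lemmas the data are fixed, $n$ is large, and constants depend only on $k$. We write $T(\pi)$ for $T^\pi$ and $\sigma^2$ for its variance.

Let $\V_d$ be the space of real arrays on $[n]^d$ that vanish when two indices coincide and sum to zero over each index, with $\V_0:=\R$. An element $F\in\V_d\otimes\V_d$ is an $n^d\times n^d$ matrix, and its rank is understood in this sense. We also regard $F(a_1,\ldots,a_d;b_1,\ldots,b_d)$ as a function of the $d$ \emph{cells} $z_t=(a_t,b_t)\in[n]^2$. It vanishes if two cells share a row or a column. With $\Pi:=\sum_a\delta_{(a,\pi(a))}$, we have $\langle F,\Pi^{\otimes d}\rangle=\sum_{\bi}F(\bi;\pi(\bi))$.

\begin{lemma}\label{le:harm}
\begin{enumerate}
\item If $d\le k$ and $F\in\V_d\otimes\V_d$, then $\E_\pi\langle F,\Pi^{\otimes d}\rangle^2\le Cn^{-d}\|F\|^2$.
\item If $T$ has type $(k,R)$, then $T(\pi)-\E_\pi T$ is a sum of at most $C$ terms $\langle F,\Pi^{\otimes d}\rangle$ with $1\le d\le k$. In each term, $F\in\V_d\otimes\V_d$ is symmetric in its cells, has rank at most $CR$, and satisfies $\|F\|^2\le n^d\sigma^2$.
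\end{enumerate}
\end{lemma}

\begin{proof}
(\textit{i}) Classify pairs of injective $d$-tuples by their pattern $\beta$ of coincidences. Let $v(\beta)\ge d$ be the number of distinct entries, and let $J_\beta$ be the $0$--$1$ matrix indicating the pairs with this pattern. Then
\[
\E_\pi\langle F,\Pi^{\otimes d}\rangle^2=\sum_\beta\frac{\langle F,(J_\beta\otimes J_\beta)F\rangle}{(n)_{v(\beta)}} .
\]
For $f\in\V_d$, the value $(J_\beta f)(\bi)$ is obtained by setting some indices of $f$ equal to entries of $\bi$ and summing each of the others over $[n]\setminus\{i_1,\ldots,i_d\}$. Each such sum is minus the sum over $\{i_1,\ldots,i_d\}$. Up to sign, $J_\beta f$ is thus a sum of at most $d!$ copies of $f$ with permuted indices. So $J_\beta$ has norm at most $d!$ on $\V_d$, and the bound follows.

(\textit{ii}) We use standard facts on representations of the symmetric group (Sagan, 2001). The irreducible modules $S^\lambda$, indexed by partitions $\lambda$ of $n$, are real. By Young's rule, $S^\lambda$ occurs in $\R^{[n]^d}$ only if $n-\lambda_1\le d$. If $n-\lambda_1=d$, it occurs among the arrays supported on injective $d$-tuples; fix such a copy $V_\lambda$. Summation over one index is an equivariant map into $\R^{[n]^{d-1}}$, so it vanishes on $V_\lambda$. Hence $V_\lambda\subset\V_d$.

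The squared multiplicities in $\R^{[n]^k}$ add up to the number of orbits on $[n]^{2k}$, which is at most $C$. Decompose $\R^{[n]^k}$ orthogonally into irreducible modules, and map each of them isometrically and equivariantly onto its $V_\lambda$. Applying this to all the $A^q$ and $B^q$ gives
\[
T(\pi)=\sum_\lambda\langle F_\lambda,\Pi^{\otimes(n-\lambda_1)}\rangle,\qquad F_\lambda\in V_\lambda\otimes V_\lambda,\quad\operatorname{rank}F_\lambda\le CR .
\]
By Schur orthogonality, the term $\lambda=(n)$ is $\E_\pi T$ and $\sigma^2=\sum_{\lambda\ne(n)}\|F_\lambda\|^2/\dim V_\lambda$. Moreover, $\dim V_\lambda\le n^{n-\lambda_1}$. Finally, symmetrize $F_\lambda$ in its cells. This preserves the statistic, does not increase the norm, and multiplies the rank by at most $k!$.
\end{proof}

Let $c$ be an $n\times n$ matrix with zero row and column sums and entries bounded by $\gamma$. Let $\|c\|_{(R)}^2$ be the sum of its $R$ largest squared singular values. For distinct $i,l,m$, let $\kappa$ be the cycle $i\mapsto l\mapsto m\mapsto i$. Write $\avg$ for the average over such triples. For a function $f$ of the permutation, define
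\[
\Delta f:=f(\pi\circ\kappa)-f(\pi),\qquad\D f:=n\avg\big\{c_{i,\pi(l)}\,\Delta f\big\}.
\]

\begin{lemma}\label{le:D}
If $T$ has type $(k,R)$, then
\[
\E_\pi\avg(\Delta T)^2\le\frac{C\sigma^2}{n},\qquad\E_\pi|\D T|\le C\sigma\Big(\frac{\|c\|_{(R)}}{\sqrt n}+\gamma\Big).
\]
\end{lemma}

\begin{proof}
It suffices to treat one term $\langle F,\Pi^{\otimes d}\rangle$ of Lemma~\ref{le:harm}(\textit{ii}). Composing $\pi$ with $\kappa$ adds to $\Pi$ the array
\[
\nu:=\delta_{(i,\pi(l))}+\delta_{(l,\pi(m))}+\delta_{(m,\pi(i))}-\delta_{(i,\pi(i))}-\delta_{(l,\pi(l))}-\delta_{(m,\pi(m))}.
\]
Thus $\Delta T=\sum_{p=1}^d\binom dpU_p$, where $U_p:=\langle F,\nu^{\otimes p}\otimes\Pi^{\otimes(d-p)}\rangle$.

\emph{Step 1: size of $U_p$.} For $z=(z_1,\ldots,z_p)$, let $G(z):=\langle F(z,\cdot),\Pi^{\otimes(d-p)}\rangle$. Expanding $\nu^{\otimes p}$ gives $6^p$ terms $\pm G(z)$ with $z_t=(a_t,\pi(b_t))$, where $a_t$ and $b_t$ are among the symbols $i,l,m$. A term vanishes unless the $a_t$ are distinct and the $b_t$ are distinct.

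Fix a remaining term, and let $u$ be the number of symbols common to its two lists. Given $\pi$, the value of $z$ determines the $2p-u$ symbols that are used. That value can arise only on an event $E(z)$ which prescribes that $\pi$ maps $u$ of the rows of $z$ to $u$ of its columns. The sum of the squared term over all triples is therefore at most
\[
n^{3-2p+u}\sum_z1_{E(z)}G(z)^2 .
\]
The event $E(z)$ has probability $1/(n)_u$. Given this event, $\pi$ is a uniform bijection between the other $n-u$ rows and columns. The slice $F(z,\cdot)$ vanishes on the removed rows and columns, so Lemma~\ref{le:harm}(\textit{i}) applies to it with $n-u$ in place of $n$. This gives $\E_\pi[G(z)^2\mid E(z)]\le Cn^{p-d}\|F(z,\cdot)\|^2$. Summing over $z$ shows that each of the $6^p$ terms, and hence $U_p$ itself, satisfies
\begin{align}\label{eq:Up}
\E_\pi\avg U_p^2\le Cn^{-d-p}\|F\|^2\le C\sigma^2n^{-p}.
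\end{align}
This proves the first assertion. It also shows that the terms with $p\ge2$ contribute at most $C\gamma\sigma$ to $\E_\pi|\D T|$.

\emph{Step 2: the linear term.} For $p=1$, put $g_{il}:=G((i,\pi(l)))$. Then
\[
U_1=g_{il}+g_{lm}+g_{mi}-g_{ii}-g_{ll}-g_{mm}.
\]
Multiply by $c_{i,\pi(l)}$ and sum over all $(i,l,m)\in[n]^3$. Only the first term survives, because $c$ has zero row and column sums. Removing the triples with a repeated entry, we obtain
\begin{align}\label{eq:lin}
n\avg\{c_{i,\pi(l)}U_1\}=\frac{n^2}{(n)_3}\sum_{z\in[n]^2}c_zG(z)+O\Big(\frac{\gamma}{n^2}\sum_{i,l}|g_{il}|+\frac\gamma n\sum_i|g_{ii}|\Big).
\end{align}
By the termwise bounds in Step 1, the error has expectation at most $C\gamma\sigma/\sqrt n$.

\emph{Step 3: use of the rank.} We have $\sum_zc_zG(z)=\langle F_c,\Pi^{\otimes(d-1)}\rangle$, where
\[
F_c:=\sum_zc_zF(z,\cdot)\in\V_{d-1}\otimes\V_{d-1}.
\]
For any matrix $c$, the Cauchy--Schwarz inequality gives $\|F_c\|\le\|c\|\|F\|$. If $F=f\otimes g$, view $f$ and $g$ as $n\times n^{d-1}$ matrices. Then $F_c=f'cg$ has norm at most $\|c\|_{\rm op}\|f\|\|g\|$. The singular value decomposition of $F$ therefore gives a second bound,
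\[
\|F_c\|\le(\operatorname{rank}F)^{1/2}\|c\|_{\rm op}\|F\| .
\]
Apply the first bound to the leading $R$ singular components of $c$. Apply the second to the remainder, whose operator norm is at most $\|c\|_{(R)}/\sqrt R$. This yields $\|F_c\|\le C\|c\|_{(R)}\|F\|$. By Lemma~\ref{le:harm}(\textit{i}), the main term of \eqref{eq:lin} has $L^2$ norm at most
\[
Cn^{-1}n^{-(d-1)/2}\|c\|_{(R)}\|F\|\le C\sigma\|c\|_{(R)}/\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
We drop the index $n$ from $h$, $R$ and $\tau$, write $\eta:=\eta_n(R)$, and let constants depend on $M$. Let $h=\sum_js_jf_j\otimes g_j$ be the singular value decomposition, so that $s_j=\sqrt n\rho_j$. Bessel's inequality gives $\sum_js_j^2f_j(x)^2\le M^2$ and $\sum_js_j^2g_j(y)^2\le M^2$. Hence any partial sum $h_J:=\sum_{j\in J}s_jf_j\otimes g_j$ satisfies, almost everywhere,
\begin{align}\label{eq:hJ}
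\|h_J(x,\cdot)\|\le M,\qquad\|h_J(\cdot,y)\|\le M,\qquad|h_J|\le M^2\big/\inf_{j\in J}s_j .
\end{align}

\emph{Part (i), Step 1: the likelihood ratio.} Let $W$ be the matrix with entries $h(X_a,Y_b)/n$. Put $c:=\sqrt nHWH$, so that we may take $\gamma=4M/\sqrt n$. Let $\Lambda(\pi):=\sum_ac_{a,\pi(a)}$ and $v:=\|c\|^2/n\le M^2$.

The function $h$ is bounded and has zero marginal integrals. Under $\PP_0$, variance computations therefore give $v=\tau^2+o_\PP(1)$ and $\Lambda(\mathrm{id})=n^{-1/2}\sum_ah(X_a,Y_a)+o_\PP(1)$. So the likelihood ratio $L$ of the sample satisfies
\begin{align}\label{eq:LAN}
\log L=\Lambda(\mathrm{id})-\tau^2/2+o_\PP(1),\qquad\E_0L^2\le e^{M^2}.
\end{align}

\emph{Step 2: the sampled spectrum.} We claim that $\|c\|_{(R)}/\sqrt n\to0$ in $\PP_0$-probability. Put $\delta:=\max(\eta,\sqrt{R/n})\to0$. Split $h=h_1+h_2$, where $h_1$ collects the terms with $s_j^2>\delta/R$, and split $W=W_1+W_2$ accordingly. There are fewer than $R$ such terms, so $\E_0\|W_1\|^2\le\eta$.

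Expand the trace below according to which of its two row indices and two column indices coincide. By \eqref{eq:hJ},
\[
\E_0\tr\{(W_2W_2')^2\}\le\frac{M^2\delta}R+\frac{2M^4}n+\frac{M^2\big(M+M^2\sqrt{R/\delta}\big)^2}{n^2}=o(1/R).
\]
The claim follows, since $\|c\|_{(R)}/\sqrt n\le\|W_1\|+\big[R\tr\{(W_2W_2')^2\}\big]^{1/4}$.

\emph{Step 3: asymptotic independence.} Fix the data. The permutation $\pi\circ\kappa$ is uniform and maps $i$ to $\pi(l)$. So, for every $f$,
\[
\E_\pi[\Lambda f]=n\,\E_\pi\avg\{c_{i,\pi(l)}f(\pi\circ\kappa)\}.
\]
Since $n\avg c_{i,\pi(l)}=-\Lambda/(n-1)$, it follows that
\begin{align}\label{eq:ibp}
\E_\pi[\Lambda f]=\frac{n-1}n\,\E_\pi\D f .
\end{align}

Let $\psi:\R\to[0,1]$ have its first two derivatives bounded by a constant. It may depend on $n$, and on the data in any way that is unchanged by permuting $\bY$. Take $f:=\psi(\tilde T)e^{\ii t\Lambda}$, with $t$ in a bounded interval. Taylor's formula gives
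\[
\D f=\psi'(\tilde T)e^{\ii t\Lambda}\D\tilde T+\ii tf\,\D\Lambda+O\big(n\gamma\avg\{(\Delta\tilde T)^2+(\Delta\Lambda)^2\}\big).
\]
We have $|\Delta\Lambda|\le6\gamma$, and \eqref{eq:lin} with $G=c$ gives $\D\Lambda=v+O(1/n)$. By Lemma~\ref{le:D} and \eqref{eq:ibp}, the function $\varphi(t):=\E_\pi f$ satisfies
\[
\varphi'(t)=-tv\varphi(t)+O(\zeta),\qquad\zeta:=(\|c\|_{(R)}+1)/\sqrt n .
\]
Hence $\varphi(t)=\varphi(0)e^{-vt^2/2}+O(\zeta)$. The variable $\zeta$ is bounded, and tends to zero in probability by Step 2. Under $\PP_0$, the pair $(\bX,\bY_\pi)$ has the law of $(\bX,\bY)$. Therefore
\[
\E_0\big[\psi(\tilde T)e^{\ii t\Lambda}\big]-e^{-\tau^2t^2/2}\,\E_0\psi(\tilde T)\to0 .
\]

Take any subsequence along which $\tau\to\tau_0$ and $\E_0\psi(\tilde T)\to b$. By L\'evy's continuity theorem, the measures $\E_0[\psi(\tilde T)1\{\Lambda\in\cdot\}]$ converge weakly to $b\,\mathcal{N}(0,\tau_0^2)$. By \eqref{eq:LAN} and uniform integrability, $\E_0[\psi(\tilde T)L]\to b$. We conclude that
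\begin{align}\label{eq:psi}
\E_\PP\psi(\tilde T)-\E_0\psi(\tilde T)\to0 .
\end{align}
Rescaling and uniform approximation extend this to bounded Lipschitz functions.

\emph{Step 4: the test.} The permutation test rejects when $\tilde T>q$, where
\[
q:=\sup\{t:\PP_\pi(\tilde T^\pi\ge t)>\alpha\}.
\]
Apply \eqref{eq:psi} to a smooth step that rises from $0$ at $q$ to $1$ at $q+\varepsilon$. It differs from the test only on the event $E:=\{q\le\tilde T\le q+\varepsilon\}$. Also, the size of the test is within $\PP_0(E)$ of $\alpha$. Using two independent permutations and Jensen's inequality,
\[
\PP_0(E)^2\le\PP_0(|T-T^\pi|\le\varepsilon\sigma).
\]
By \eqref{eq:LAN}, $\PP(E)^2\le e^{M^2}\PP_0(E)$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. By (C1), the power tends to $\alpha$.

\emph{Part (ii).} Now put $\delta:=\sqrt{R/n}$ and $J:=\{j\le R:s_j^2>\delta/R\}$, and let
\[
T:=n^{-1/2}\sum_ih_J(X_i,Y_i).
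\]
This statistic has type $(1,R)$. We have $\eta-\delta\le\|h_J\|^2\le\eta$. By \eqref{eq:hJ}, $|h_J|\le M^2(Rn)^{1/4}=o(\sqrt n)$. Under $\PP$, both the mean and the variance of $T$ equal $\eta+o(1)$, and $T$ is asymptotically normal by Lindeberg's theorem.

Under $\PP_0$, \eqref{eq:hJ} shows that $n^{-2}\sum_{a,b}h_J(X_a,Y_b)^2$ has mean $\|h_J\|^2$ and variance $O(1/n)$. The row and column averages of the matrix $(h_J(X_a,Y_b))$ have second moments $O(1/n)$, and its overall average has second moment $O(1/n^2)$. Hence $\mu_n=o_\PP(1)$ and $\sigma_n^2=\eta+o_\PP(1)$. The same holds under $\PP$, by \eqref{eq:LAN}.

By Bolthausen (1984), the Kolmogorov distance between a standardized sum $\sum_am_{a,\pi(a)}$ and the standard normal law is at most a constant times $\max_{a,b}|m_{ab}|$ divided by the standard deviation of the sum. Here this bound is $o_\PP(1)$. Thus (C1) holds and the critical value is $\sqrt\eta\,z_\alpha+o_\PP(1)$. The power is therefore $\Phi(\sqrt\eta-z_\alpha)+o(1)$.
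\end{proof}

\subsection{Proofs of Theorems \ref{th:mean} and \ref{th:global}}

\begin{proof}[Proof of Theorem \ref{th:mean}]
For a square-integrable function $F$ of one marginal sample, let $F=\sum_{S\subset[n]}F^S$ be its Hoeffding decomposition. Thus $F^S$ depends only on the coordinates in $S$ and is centred in each of them. For two such functions,
\begin{align}\label{eq:ES}
\E_\PP[F(\bX)G(\bY)]=\sum_{S\subset[n]}\langle F^S,\mathcal{C}^{\otimes S}G^S\rangle .
\end{align}
This is clear for products of functions of single coordinates, and it extends by bilinearity and continuity. The term $S=\emptyset$ equals $\E_0[F(\bX)G(\bY)]$.

Put $T^S:=\sum_{q,\bi}(A^q_{\bi})^S\otimes(B^q_{\bi})^S$. Under $\PP_0$, these are orthogonal projections of $T$ onto mutually orthogonal subspaces. Hence $\sum_{S\neq\emptyset}\|T^S\|^2\le\Var_0T$.

Let $|S|=d$, and let $\pi$ fix $S$ pointwise. The observations are independent and identically distributed, and $A^q_{\pi(\bi)}(\bX)=A^q_{\bi}(\bX_\pi)$. So $A^q_{\pi(\bi)}$ and $A^q_{\bi}$ have the same conditional expectation given any set of coordinates contained in $S$. It follows that $(A^q_{\pi(\bi)})^S=(A^q_{\bi})^S$. The permutations that fix $S$ pointwise have at most $(d+k)^k$ orbits on $[n]^k$. Therefore
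\[
\operatorname{rank}T^S\le R(d+k)^k .
\]

The operator $\mathcal{C}^{\otimes S}$ has norm $\rho^d$. By the singular value decomposition of $T^S$, the contribution of $S$ to $\E_\PP T$ through \eqref{eq:ES} is at most $\rho^d\{R(d+k)^k\}^{1/2}\|T^S\|$ in absolute value. The Cauchy--Schwarz inequality gives
\[
(\E_\PP T-\E_0T)^2\le R\sum_{d=1}^n\binom nd\rho^{2d}(d+k)^k\ \Var_0T .
\]
To conclude, use $\binom nd\le n^d/d!$ and $(d+k)^k\le k!\,e^{d+k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
An event determined by one marginal sample has the same probability under $\PP$ and $\PP_0$. We may therefore assume that $T_n$ itself satisfies (C1) and (C2).

The product of statistics of types $(k,R)$ and $(k',R')$ has type $(k+k',RR')$. If $T$ has type $(k,R)$, then
\[
\E_\pi T^\pi=\sum_q\sum_O\frac1{|O|}\Big(\sum_{\bi\in O}A^q_{\bi}\Big)\Big(\sum_{\bi\in O}B^q_{\bi}\Big),
\]
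where $O$ ranges over the orbits of the symmetric group on $[n]^k$. There are at most $k^k$ orbits, so $\E_\pi T^\pi$ has type $(0,Rk^k)$.

Fix $B$, take independent uniform permutations $\pi_1,\ldots,\pi_B$, and put
\[
\boldsymbol{W}_n:=(T_n,T_n^{\pi_1},\ldots,T_n^{\pi_B}).
\]
Given the data, a monomial of degree $m$ in $\boldsymbol{W}_n$ has expectation $T_n^{m_0}\prod_b\E_\pi(T_n^\pi)^{m_b}$. This is a separable statistic of order at most $km$, with at most $R^m(km)^{km}$ products. Its null variance is bounded, by (C2) and the inequalities of Jensen and H\"older. By Theorem~\ref{th:mean}, the squared difference between its expectations under $\PP$ and $\PP_0$ is at most
\[
n\rho^2\exp\{C_m(1+k\log k+\log R)\}\to0 .
\]

Take any subsequence along which $\boldsymbol{W}_n$ converges in law under $\PP_0$, say to $\boldsymbol{W}$. By (C2), all moments converge, and $\boldsymbol{W}$ has a finite moment generating function near zero. Its law is thus determined by its moments, so $\boldsymbol{W}_n\to\boldsymbol{W}$ in law under $\PP$ as well.

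The vector $\boldsymbol{W}$ is exchangeable, because $\boldsymbol{W}_n$ is exchangeable under $\PP_0$. It has no ties, by (C1) and $1/\sigma_n=O_{\PP_0}(1)$. Consequently, under $\PP$,
\[
\hat p_n:=B^{-1}\sum_{b=1}^B1\{T_n^{\pi_b}\ge T_n\}
\]
converges to the uniform law on $\{0,1/B,\ldots,1\}$. Since $\E_\PP(\hat p_n-p_n)^2\le1/(4B)$, letting $B\to\infty$ completes the proof.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Proposition \ref{pr:reg}]
(\textit{i}) Replace $A$ by zero when $\theta(A)>a_n$, and treat $B$ likewise. Fix data for which no replacement occurs. Since $\theta\ge1$, both $a_n$ and $b_n$ are $o(n)$.

Each partition of the $2m$ indices in the expansion of $(T^\pi)^m$ defines a multigraph $\Gamma$ with $m$ edges and $v$ vertices, loops being allowed. Let $\hom(\Gamma,A)$ be the sum, over all maps from the vertices to $[n]$, of the product of the entries of $A$ along the edges. Let $\inj(\Gamma,A)$ be the same sum over injective maps. Then
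\begin{align}\label{eq:mom}
\E_\pi(T^\pi)^m=\sum_\Gamma\frac{\inj(\Gamma,A)\inj(\Gamma,B)}{n^m(n)_v}.
\end{align}
If some vertex meets only one edge, a loop being counted once, then $\hom(\Gamma,A)=0$, because the row sums and the trace vanish. Otherwise $v\le m$, and we claim that
\begin{align}\label{eq:hom}
n^{-v}|\hom(\Gamma,A)|\le\theta(A)^{m-v}.
\end{align}

To see this, replace the entries by their absolute values. Turn each loop into an edge to a new root $*$, which is not summed over, with $A_{*j}:=A_{jj}$. Every non-root vertex now has degree at least two. The matrix $(|A_{ij}|/n)$ has Frobenius norm one, so a component that is a cycle of non-root vertices contributes at most one. Every row, including that of the root, has mean square at most $\theta(A)$. Hence a path whose interior vertices have degree two and are averaged out contributes at most $\theta(A)$, whatever its endpoints.

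Delete such paths one at a time. While the root meets an edge, delete a path from the root to itself or to a vertex of degree at least three. After that, a component that is not a cycle either has a path joining two different vertices of degree at least three, or consists of at least two closed paths through one vertex. Delete one of these paths. Each deletion keeps the non-root degrees at least two and lowers $m-v$ by one. This proves \eqref{eq:hom}.

By M\"obius inversion, $\inj(\Gamma,A)$ equals $\hom(\Gamma,A)$ plus a fixed linear combination of the $\hom(\Gamma',A)$, where $\Gamma'$ ranges over the graphs obtained by merging vertices. So
\[
|\inj(\Gamma,A)|\le C_mn^m(a_n/n)^{\max(m-v,0)}.
\]
The terms of \eqref{eq:mom} with $v>m$ are therefore $O(1/n)$, and those with $v<m$ are $O(a_nb_n/n)$. For $v=m$, we may replace $\inj$ by $\hom$ with an error $o(1)$, and only unions of cycles of length at least two survive. By Wick's formula, uniformly in $A$ and $B$,
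\[
\E_\pi(T^\pi)^m=\E\,\Xi^m+o(1),\qquad\Xi:=\sum_{a,b}\lambda_a\lambda'_b(\xi_{ab}^2-1).
\]
Here $\lambda_a$ and $\lambda'_b$ are the eigenvalues of $A/n$ and $B/n$, and the $\xi_{ab}$ are independent standard normal variables.

We have $\Var\,\Xi=2$, and Gaussian hypercontractivity gives $(\E|\Xi|^m)^{1/m}\le\sqrt2\,m$. This proves (C2). For an independent copy $\Xi'$, the inequality of Carbery and Wright (2001) for Gaussian polynomials of degree two gives $\PP(|\Xi-\Xi'|\le\varepsilon)\le C\sqrt\varepsilon$. By the method of moments, $T^\pi$ and $\Xi$ have the same subsequential limit laws along any sequence of admissible matrices. This proves (C1).

(\textit{ii}) Normalize $\sum_{r\ne0}v_1(r)^2=1$, and put $N:=(\sum_{r\ne0}v_1(r))^2=o(n)$ and $K:=K_1$. Then $|K_{ij}|\le\sqrt N$. By Parseval's identity and the upper bound on the density, $\|K\|=O_\PP(n)$.

Let $\tilde K$ be the matrix of the kernel centred in each argument under the law of $X$. Centring subtracts functions of a single argument, and these are orthogonal to the kernel under Lebesgue measure. The lower bound on the density thus gives $\E\tilde K_{12}^2\ge c_0>0$. The variance of $n^{-2}\sum_{i\ne j}\tilde K_{ij}^2$ is $O(N/n)$, and $\E\|\tilde K\mathbf{1}\|^2=O(n^2)$. Hence $\hat A:=HKH=H\tilde KH$ satisfies, with probability tending to one,
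\[
\|\hat A\|^2\ge\|\tilde K\|^2-2\|\tilde K\mathbf{1}\|^2/n\ge c_0n^2/2 .
\]

The entries of $\hat A$ are bounded by $4\sqrt N$. Since $\hat A$ is positive semidefinite,
\[
n^{-1}\sum_j\hat A_{ij}^2\le n^{-1}\|\hat A\|\hat A_{ii}=O_\PP(\sqrt N)
\]
uniformly in $i$. Up to a common constant, $\hat A_{jj}$ is $-2$ times the $j$th row average of $K$. So the empirical variance of the diagonal is $O_\PP(1)$.

Subtract $(n-1)^{-1}(\tr\hat A)H$, which has norm $O(\sqrt{nN})=o(n)$, and rescale to norm $n$. The resulting array $A$ has zero row sums, zero trace and $\theta(A)=O_\PP(\sqrt N)=o_\PP(\sqrt n)$. Construct $B$ in the same way. Then $T_{n,w}$ is an increasing affine function of $\sum_{i,j}A_{ij}B_{ij}$, with coefficients that are unchanged by permuting $\bY$. Part (\textit{i}) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:S}]
Put $b:=\sum_{r=1}^N|\hat Q(r)|^2$ and $m:=\E_\PP S_{n,N}=(n-1)b$, so that $m/\sqrt N\to\infty$. The kernel of the $U$-statistic $S_{n,N}$ has second moment at most
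\[
\sum_{r,r'=1}^N|\hat Q(r-r')|^2\le N(1+2b).
\]
Its first projection has second moment at most
\[
\sum_{r,r'=1}^N|\hat Q(r)\hat Q(r')\hat Q(r-r')|\le b\big(1+2\sqrt{Nb}\big).
\]
Since $N\le n^2$, we have $Nb/m^2=O(\sqrt N/m)$. Therefore
\[
\frac{\Var_\PP S_{n,N}}{m^2}\le C\Big(\frac{1+\sqrt{Nb}}m+\frac{N+Nb}{m^2}\Big)\to0 .
\]

Next, with $e_1,\ldots,e_n$ the coordinate vectors,
\[
(S_{n,N}^\pi)^2=\frac1{n^2}\sum_{j\ne l,\ j'\ne l'}\ \sum_{r,r'=1}^N\exp\Big\{\ii\sum_au_a(Y_{\pi(a)}-X_a)\Big\},\qquad u:=r(e_j-e_l)-r'(e_{j'}-e_{l'}).
\]
Integration over $\bX$, given the $Z_a$, annihilates a term unless $u$ is invariant under $\pi$. If $u$ has $t$ non-zero entries, invariance has probability $O(n^{-t})$. The terms with $u=0$ have $(j,l,r)=(j',l',r')$ and contribute at most $N$. If $r\neq r'$, the support of $u$ is the whole set $\{j,l,j',l'\}$, so these terms contribute $O(N^2/n^2)$. If $r=r'$ and $u\ne0$, the support omits at most one element of that set, so these terms contribute $O(N/n)$.

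Thus $\E_\PP(S^\pi_{n,N})^2\le CN$. By Chebyshev's inequality,
\[
\E_\PP\,p_n\le\PP(S_{n,N}<m/2)+\PP(S^\pi_{n,N}\ge m/2)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:gap}]
(\textit{i}) For $Q\in\mathcal{Q}_s$, we have $2\sum_{r=1}^N|\hat Q(r)|^2\ge\|Q\|^2-N^{-2s}$. Consistency follows from Proposition~\ref{pr:S}.

For the second assertion, let $a\to0$ and $J:=\lfloor(2a^2)^{-1/(2s+1)}\rfloor$. Let $Q_n$ have density
\[
t\mapsto\frac1{2\pi}\Big\{1+2a\sum_{r=1}^J\epsilon_r\cos(rt)\Big\}.
\]
This is positive for large $n$, by \eqref{eq:RS} and $a\sqrt J\to0$. We have $Q_n\in\mathcal{Q}_s$, $\rho=a$, and $\|Q_n\|\asymp a^{2s/(2s+1)}$. Letting $\sqrt na\to0$ slowly enough gives $\|Q_n\|\ge\delta_n$ for large $n$, and Theorem~\ref{th:global} applies.

(\textit{ii}) Here $|\hat Q_n(r)|=\omega_n$ for all $r\neq0$, so $\rho=\omega_n$. For $N=n^2$, the quantity in Proposition~\ref{pr:S} equals $n^2\omega_n^2$. Apply that proposition and Theorem~\ref{th:global}.
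\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.}, 50.
\item Arias-Castro, E., Huang, R., and Verzelen, N. (2020). Detection of sparse positive dependence. \emph{Electron. J. Stat.}, 14.
\item Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30.
\item Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli}, 20.
\item Berrett, T. B., Kontoyiannis, I., and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, 49.
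\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete}, 66.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8.
\item Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116.
\item Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33.
\item de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Garc\'ia-Portugu\'es, E., Lafaye de Micheaux, P., Meintanis, S. G., and Verdebout, T. (2021). Nonparametric tests of independence for circular data based on trigonometric moments. arXiv:2104.14620.
\item Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}. Springer.
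\item Hoeffding, W. (1948). A non-parametric test of independence. \emph{Ann. Math. Statist.}, 19.
\item Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 31.
\item Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28.
\item Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Res.}, 27.
\item Mossel, E. (2010). Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.}, 19.
\item Nourdin, I., Nualart, D., and Peccati, G. (2016). Strong asymptotic independence on Wiener chaos. \emph{Proc. Amer. Math. Soc.}, 144.
\item Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.}, 42.
\item Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10.
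\item Sagan, B. E. (2001). \emph{The Symmetric Group}, second edition. Springer.
\item Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109.
\item Sz\'ekely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35.
\item Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, 25.
\item Wehrly, T. E. and Johnson, R. A. (1980). Bivariate models for dependence of angular observations and a related Markov process. \emph{Biometrika}, 67.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28.
\item Xu, N., Liu, F., and Sutherland, D. J. (2026). Learning representations for independence testing. \emph{Trans. Mach. Learn. Res.} arXiv:2409.06890.
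\item Zou, M., Xu, J., Ding, P., and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
\end{list}

\end{document}
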